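# A short proof of the facet theorems for the 1-RPP polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Plana, Sanchis and Segura found several families of facets of the polytope of Rural Postman tours with binary variables for the first and second traversal of each non-required edge. We give a short, self-contained proof of their dimension and facet theorems. The non-required edges are assumed to form a 3-edge-connected graph, and most families need further connectivity conditions, which are no stronger than theirs.

The proof records which edges are used and which are used exactly once. In these variables their connectivity, p-connectivity and K-C facets are cases of one inequality, defined by distances in a tree. Two types of tours suffice to prove its facet property.

**Keywords:** Rural Postman Problem, facet, polyhedron, tree distance.

## 1 Introduction

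In arc routing, the demand to be served lies on the edges of a network. A basic model is the Rural Postman Problem (RPP) of Orloff [11], which asks for a cheapest closed walk containing a given set of required edges. Its polyhedral study goes back to [7], where K-C inequalities were introduced, and a binary formulation was studied in [10].

Separate binary variables for the first and second traversal of an edge were used in [4] for the Maximum Benefit Chinese Postman Problem (MBCPP), together with parity, p-connectivity and K-C inequalities. Corberán, Plana, Sanchis and Segura [5] carried these over to the RPP. Their model, the 1-RPP, is the one-vehicle case of the model in [2]. A related formulation is studied in [6].

The main result of [5] is the dimension of the 1-RPP polytope together with the list of facets below. We prove all of it. The graph $H$ of non-required edges is assumed to be 3-edge-connected. In the last four rows, each part of the defining vertex partition must also induce a 3-edge-connected subgraph of $H$, possibly a single vertex.

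| Result | Further conditions | Theorem in [5] | Theorem here |
|---|---|---|---|
| Dimension | none | 2 | 1 |
| $y_e\ge0$ and $x_e\le1$ | none | 3, 4 | 2 |
| $x_e\ge y_e$ | $H-e$ is 3-edge-connected | 5 | 2 |
| Parity | the odd set $F$ contains the required edges of the cut | 8 | 3 |
| p-connectivity | no required edge between parts; at least two edges from $S_0$ to each other part; $G-S_0$ connected | 10 | 6 |
| Connectivity | no required edge in the cut | 6, 7 | 7 |
| K-C | at least two edges between consecutive parts; required edges between parts join only the first and last, and there is at least one | 11 | 8 |

In [5] the families are treated one at a time, with cases for the kinds of edges and the position of the depot, and the K-C proof uses six types of tours. Validity of the parity, p-connectivity and K-C inequalities is imported from [4]. Here one lemma disposes of the edges inside the parts, and one theorem covers the last three rows, for every position of the depot. Validity is proved directly. No result of [4] or [5] is assumed.

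Several ingredients have earlier sources. The three-cycle identity in Lemma 1 and the completion of tours by T-joins in Lemma 3 are used in [5]. Parity inequalities descend from the cocircuit inequalities of [1]. Passing to a graph of shrunk vertex sets is customary for routing polyhedra [9]. Carr and Simonetti [3] impose parity on the edges used once and spanning-tree constraints on the edges used at all. Coefficients given by distances in a tree come from the honeycomb inequalities of Corberán and Sanchis [8]. Our contribution is the common form (3) of the three families and its proof. We know of no earlier proof of this kind, although our detailed comparison has been with [5] only.

Section 2 sets up the polytope and treats its dimension and bounds. Section 3 deals with parity inequalities and Section 4 with tree inequalities. Sections 5 and 6 obtain the remaining families by taking the tree to be a star or a path, and Section 7 concludes.

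## 2 The 1-RPP polyhedron

Let $G=(V,R\cup N)$ be a loopless graph, possibly with parallel edges. The edges in $R$ are required, those in $N$ are non-required, and vertex 1 is the depot. In [5] each required edge has a non-required parallel edge, which we allow but do not need.

**Throughout, $H=(V,N)$ is 3-edge-connected.** This is the standing assumption of [5], where it is also called 3-connectivity. A one-vertex graph counts as 3-edge-connected.

We write $(S:S')$ for the set of edges of $G$ between $S$ and $S'$, and $\delta(S)=(S:V\setminus S)$. For an edge set $F$, put $F_R=F\cap R$, $F_N=F\cap N$ and $x(F)=\sum_{e\in F}x_e$. An edge set is *even* if all its degrees are even. Two parallel edges form a cycle.

A *tour* is a vector $(x,y)\in\{0,1\}^N\times\{0,1\}^N$, with $y\le x$, that satisfies the following condition. The multigraph with one copy of each required edge and $x_e+y_e$ copies of each $e\in N$ is even, and all its edges lie in the component of the depot. The polytope 1-RPP$(G)$ is the convex hull of the tours. We omit the coordinates of the required edges, which are fixed at 1 in [5]. This affects neither dimension nor facets.

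We replace $y$ by
$$z=x-y.$$
Call $J\subseteq N$ a *join* if $R\cup J$ is even. Let $J$ and $X$ be the supports of $z$ and $x$. Then a tour is exactly a pair $(J,X)$ such that

- $J$ is a join and $J\subseteq X\subseteq N$;
- all edges of $R\cup X$ lie in the depot's component of $(V,R\cup X)$.

In a connected graph, any vertex set of even size is the set of odd-degree vertices of some edge set: pair the vertices and add connecting paths modulo 2. Since $H$ stays connected when two edges are deleted, *any two edges are avoided by some join*.

**Lemma 1** *Let $B$ be a 3-edge-connected subgraph of $H$, let $J\subseteq N$ and $b\in\mathbb R^N$. If $b(J\triangle C)=b(J)$ for every even set $C\subseteq E(B)$, then $b$ vanishes on $E(B)$.*

**Proof:** Change the sign of $b$ on $J$ to obtain $b'$. Then $b'(C)=0$ for every even $C\subseteq E(B)$. By Menger's theorem, the ends of $e\in E(B)$ are joined by edge-disjoint paths $P_1,P_2$ in $B-e$. Hence
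$$2b'_e=b'(P_1+e)+b'(P_2+e)-b'(P_1\cup P_2)=0.\qquad\square$$

Fix a valid inequality, written in $x$ and $z$. A tour is *tight* if it gives equality. A *level form* is a linear form $ax+bz$ that is constant on the tight tours. The linear part of the inequality is a level form, so we may subtract its multiples from any other.

**Lemma 2** *Let $ax+bz$ be a level form.*

*(i) Suppose that $x_e$ does not appear in the inequality, and that in some tight tour $e\in X\setminus J$ and $e$ lies on a cycle of $R\cup X$. Then $a_e=0$.*

*(ii) Let $B$ be a 3-edge-connected subgraph of $H$. Suppose that no $z_e$ with $e\in E(B)$ appears in the inequality, and that some tight tour has $E(B)\subseteq X$. Then every $e\in E(B)$ has $b_e=0$, and also $a_e=0$ unless $x_e$ appears in the inequality.*

**Proof:** (i) The tour $(J,X-e)$ is also tight.

(ii) For each even $C\subseteq E(B)$, the pair $(J\triangle C,X)$ is a tight tour. Lemma 1 gives $b=0$ on $E(B)$. If $C$ is a cycle of $B$ through $e$, then one of $J$ and $J\triangle C$ avoids $e$, and (i) applies. □

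**Theorem 1** *The dimension of 1-RPP$(G)$ is $2|N|$.*

**Proof:** Apply Lemma 2(ii) to the inequality $0\ge0$, with $B=H$ and any tour $(J,N)$. Only the zero form is constant on all tours. □

Consequently, a valid inequality with nonzero linear part induces a facet if it has a tight tour and every level form is a multiple of that linear part. All the facet proofs below use this criterion.

**Theorem 2** *For every $e\in N$, the inequalities $x_e\le1$ and $y_e\ge0$ induce facets. So does $x_e\ge y_e$ if $H-e$ is 3-edge-connected.*

**Proof:** For $x_e\le1$, apply Lemma 2(ii) with $B=H$ and any tour $(J,N)$.

The inequality $x_e\ge y_e$ reads $z_e\ge0$. Take a join $J$ avoiding $e$, so that $(J,N)$ is tight. Lemma 2(ii) with $B=H-e$, and Lemma 2(i) for $e$, leave only the coefficient $b_e$.

The inequality $y_e\ge0$ reads $x_e-z_e\ge0$. Subtract a multiple of $x_e-z_e$ from a level form to make $a_e=0$. For every join $J$ the tour $(J,(N-e)\cup J)$ is tight. Thus $b$ has the same sum on all joins, and $b=0$ by Lemma 1. For $f\ne e$, take a join $J$ avoiding $e$ and $f$. Since $f$ lies on a cycle of $H-e$, Lemma 2(i) applied to $(J,N-e)$ gives $a_f=0$. □

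The other inequalities are defined by a partition of $V$ into *blocks*. An edge is *inner* if its ends lie in one block, and *crossing* otherwise.

**Lemma 3** *Suppose that each block induces a connected subgraph of $H$. Let $J_0\subseteq X_0$ be sets of non-required crossing edges, and let $\mathcal U$ be a set of blocks covering the depot and the ends of all edges of $R\cup X_0$. Assume that the crossing edges of $R\cup X_0$ connect the blocks of $\mathcal U$, and that every block meets an even number of crossing edges of $R\cup J_0$.*

*Then there is a tour $(J,X)$ in which the crossing edges of $J$ form $J_0$, and $X$ consists of $X_0$ and all non-required inner edges of the blocks of $\mathcal U$.*

**Proof:** Each block contains an even number of vertices of odd degree in $R\cup J_0$, and blocks outside $\mathcal U$ contain none. In each block of $\mathcal U$, add to $J_0$ a set of non-required inner edges that is odd at exactly these vertices. The result is a join contained in $X$, and $R\cup X$ connects all vertices in the blocks of $\mathcal U$. □

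In each of the next sections an edge set $F$ is fixed. For $e\in N$ we then put
$$z'_e=\begin{cases}1-z_e,& e\in F,\\ z_e,& e\notin F.\end{cases}$$
Up to an additive constant and signs of coefficients, a form in $(x,z)$ is a form in $(x,z')$. We may therefore write level forms as $ax+bz'$.

## 3 Parity inequalities

Let $\emptyset\ne S\subsetneq V$, and let $F$ satisfy $\delta(S)_R\subseteq F\subseteq\delta(S)$ with $|F|$ odd. The *parity inequality* is
$$(x-y)(\delta(S)\setminus F)\ \ge\ (x-y)(F_N)-|F_N|+1. \tag{1}$$
With $D=\delta(S)_N$, it reads
$$z'(D)\ge1. \tag{2}$$

**Theorem 3** *Inequality (1) is valid. It induces a facet if $H[S]$ and $H[V\setminus S]$ are 3-edge-connected.*

**Proof:** In a tour, $|F_R|+z(D)$ is even. Hence $z'(D)\equiv z(D)+|F_N|\equiv|F|\equiv1\pmod2$, which proves validity.

For each $g\in D$, Lemma 3 with $X_0=D$ and $J_0=F_N\triangle\{g\}$ gives a tour $\tau_g$ with $X=N$. In it, $g$ is the only edge of $D$ with $z'_g=1$, so $\tau_g$ is tight.

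Let $ax+bz'$ be a level form. By Lemma 2(ii) it involves no inner edge. Comparing the tours $\tau_g$ shows that $b$ is constant on $D$. An edge $e\in D$ is outside the join of $\tau_e$ if $e\in F$, and outside the join of any $\tau_g$ with $g\ne e$ if $e\notin F$. Lemma 2(i) gives $a_e=0$. The form is therefore a multiple of $z'(D)$. □

## 4 Tree inequalities

Partition $V$ into at least two blocks. Let $Q$ be the graph whose nodes are the blocks and whose edges are the non-required crossing edges. Like $H$, it is 3-edge-connected.

Let $F_R$ be the set of required crossing edges. Identify any two blocks joined by an edge of $F_R$, and call the resulting nodes *classes*. Let $D$ be the set of edges of $Q$ that become loops, and let $\bar Q$ be the graph on the classes with edge set $E(Q)\setminus D$.

A class is *compulsory* if it contains the depot or an end of a required edge, and *optional* otherwise. An optional class is a single block. A tree inequality is specified by the following data.

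- A tree $T$ whose nodes are the blocks, such that every edge of $F_R$ joins two non-adjacent leaves of $T$. The *length* $\ell_e$ of $e\in E(Q)$ is the distance in $T$ between its ends.
- A set $F_N\subseteq D$ such that every block meets an even number of edges of $F=F_R\cup F_N$. This set $F$ defines $z'$.
- A non-required inner edge $e_v$ in each optional class $v$. Put $w_v=x_{e_v}$ for optional $v$, and $w_v=1$ for compulsory $v$.

Only leaves of $T$ are identified, and if any are, then $T$ has at least three nodes. Hence $\ell_e\ge2$ on $D$, and $\bar Q$ has at least two nodes. The *tree inequality* is
$$2\,x(E(\bar Q))+\sum_{e\in E(Q)}(\ell_e-2)\,z'_e\ \ge\ 2\sum_{v\in V(\bar Q)}w_v-2. \tag{3}$$

For a connected graph $A$, let $\mu(A)=|E(A)|-|V(A)|+1$ be the dimension of its cycle space.

**Theorem 4** *Inequality (3) is valid.*

**Proof:** Take a tour $(J,X)$. The classes it visits, including that of the depot, form with the edges $X\cap E(\bar Q)$ a connected graph $A$. Since $\sum_v w_v\le|V(A)|$, it suffices to prove
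$$2\mu(A)+\sum_{e\in Z}(\ell_e-2)\ \ge\ 0, \tag{4}$$
where $Z=(J\cap E(Q))\triangle F_N$ is the support of $z'$ in $Q$.

Both $F_R\cup(J\cap E(Q))$ and $F$ have even degree at every block. So $Z$ is even in $Q$, and it splits into edge-disjoint cycles.

For such a cycle $C$, replace each edge by the path of $T$ between its ends. This gives a closed walk in $T$ through at least $|C|$ distinct nodes. The walk uses at least $|C|-1$ edges of $T$, each at least twice. Thus $\ell(C)\ge2|C|-2$, and $C$ contributes at least $-2$ to the sum in (4). If $C\subseteq D$, its contribution is nonnegative.

For the cycles not contained in $D$, the sets $C\setminus D$ are disjoint nonempty even sets of $A$. They are linearly independent over GF(2), so there are at most $\mu(A)$ of them. This proves (4). □

**Note 1** We describe the tight tours that will be needed, assuming that each block induces a connected subgraph of $H$. Let $A$ be a connected subgraph of $\bar Q$ containing all compulsory classes. Let $Z$ be an even set of $Q$ with $Z\setminus D\subseteq E(A)$. Apply Lemma 3 to the blocks in the classes of $A$, with
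$$X_0=E(A)\cup D,\qquad J_0=Z\triangle F_N.$$
In the resulting tour, $z'$ has support $Z$ in $Q$, and $w_v=1$ exactly for $v\in V(A)$. Its slack in (3) is therefore the left side of (4), which vanishes in the following two cases.

*Type 1.* $A$ is a tree and $Z=\emptyset$.

*Type 2.* Call a cycle $C$ of $Q$ *short* if at most one of its edges has length greater than 1. Write $C=P+g$, where all edges of the path $P$ have length 1. Then $P$ follows the path of $T$ between the ends of $g$. So $\ell_g=|P|$ and $\sum_{e\in C}(\ell_e-2)=-2$.

The interior nodes of $P$ are not leaves of $T$, so they are identified with no other block. Hence $C\setminus D$ is a cycle of $\bar Q$: it is $P$ if $g\in D$, and $C$ otherwise. Take $Z=C$, and extend $C\setminus D$ to a connected spanning subgraph $A$ of $\bar Q$ with $\mu(A)=1$.

**Theorem 5** *Inequality (3) induces a facet if*

*(a) each block induces a 3-edge-connected subgraph of $H$;*

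*(b) blocks adjacent in $T$ are joined by at least two edges of $Q$;*

*(c) $\bar Q-v$ is connected for every class $v$.*

**Proof:** Let $ax+bz'$ be a level form. A tour of type 1 on a spanning tree of $\bar Q$ uses all inner edges. By (a) and Lemma 2(ii), the only variables of inner edges that can occur in the form are the $x_{e_v}$.

*The variables $x$ on $\bar Q$, and the $x_{e_v}$.* For a class $v$, let $A_v$ be a spanning tree of $\bar Q-v$. For every edge $e$ of $\bar Q$ at $v$, the tree $A_v+e$ gives a tour of type 1. Comparing these tours shows that $a$ is constant on the edges at $v$. As $\bar Q$ is connected, $a$ has a single value $\alpha$ on $E(\bar Q)$.

If $v$ is optional, then $A_v$ itself gives a tour of type 1, and comparison with $A_v+e$ yields $a_{e_v}=-\alpha$. Subtract $\alpha/2$ times the linear part of (3). The form now involves only $x$ on $D$ and $z'$ on $E(Q)$, and we show that it is zero.

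*The variables $z'$.* Every tour of Note 1 has $D\subseteq X$. Comparing types 1 and 2 therefore gives $b(C)=0$ for every short cycle $C$. By (b), every edge $g$ of $Q$ lies on a short cycle: follow the path of $T$ between its ends, choosing at each step any edge of $Q$ other than $g$.

Let $e$ have length 1, and let $f$ be another edge of $Q$ parallel to it. The cycle $\{e,f\}$ is short, so $b_e+b_f=0$. Deleting the corresponding edge of $T$ splits the blocks into two sets. Since $Q$ is 3-edge-connected, a third edge $g$ joins these sets. Choose a short cycle through $g$ and $e$ as above. Replacing $e$ by $f$ gives another short cycle, so $b_e=b_f$. Hence $b_e=0$.

Every longer edge lies on a short cycle whose other edges have length 1. Thus $b=0$.

*The variables $x$ on $D$.* Let $e\in D$. If $e\notin F$, take a tour of type 1. If $e\in F$, take a tour of type 2 whose short cycle contains $e$. In both cases $e\in X\setminus J$. The ends of $e$ lie in one class, so they are also connected in $R\cup X$ by required and inner edges. Since $x_e$ does not appear in (3), Lemma 2(i) gives $a_e=0$. □

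## 5 Connectivity and p-connectivity inequalities

Let $S_0,\dots,S_p$, with $p\ge1$, be a partition of $V$ with no required crossing edge. Let $I$ be the set of indices whose block contains the depot or a required edge, and let $O$ be the set of the other indices. Choose an inner edge $e_i$ of $S_i$ for each $i\in O$. The *p-connectivity inequality* is
$$(x+y)(\delta(S_0))+2\sum_{1\le r<t\le p}x(S_r:S_t)\ \ge\ 2\sum_{i\in O}x_{e_i}+2(|I|-1). \tag{5}$$

**Theorem 6** *Inequality (5) is valid. It induces a facet if every $H[S_i]$ is 3-edge-connected, $|(S_0:S_i)|\ge2$ for $i=1,\dots,p$, and $G-S_0$ is connected.*

**Proof:** Let $T$ be the star with centre $S_0$, and let $F=\emptyset$. Then $D=\emptyset$ and $\bar Q=Q$. An edge of $\delta(S_0)$ contributes $2x_e-z_e=x_e+y_e$ to (3), and any other crossing edge contributes $2x_e$. So (3) is (5).

Conditions (a) and (b) of Theorem 5 are assumed. For (c), $Q-S_0$ is connected by hypothesis, and for $i\ne0$ the graph $Q-S_i$ contains a spanning star. □

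**Theorem 7** *Let $\emptyset\ne S\subseteq V\setminus\{1\}$ have $\delta(S)_R=\emptyset$, and let $H[S]$ and $H[V\setminus S]$ be 3-edge-connected. If $S$ contains a required edge, then*
$$(x+y)(\delta(S))\ge2$$
*induces a facet. Otherwise, for each edge $f$ inside $S$, so does*
$$(x+y)(\delta(S))\ge2x_f.$$

**Proof:** Apply Theorem 6 with $p=1$, $S_0=V\setminus S$ and $S_1=S$. The cut has at least three edges because $H$ is 3-edge-connected. □

## 6 K-C inequalities

Let $S_0,\dots,S_K$, with $K\ge3$, be a partition of $V$. Let $F\subseteq(S_0:S_K)$ have even size and contain all required crossing edges. Split $\{1,\dots,K-1\}$ into $I$ and $O$ by the rule of Section 5, and choose an inner edge $e_i$ of $S_i$ for each $i\in O$. The *K-C inequality* is
$$\begin{aligned}
&(K-2)\Big[(x-y)\big((S_0:S_K)\setminus F\big)-(x-y)(F_N)\Big]\\
&\quad+\sum_{\substack{0\le i<j\le K\\(i,j)\ne(0,K)}}\Big[(j-i)\,x(S_i:S_j)+(2-j+i)\,y(S_i:S_j)\Big]-2\sum_{i\in O}x_{e_i}\\
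&\qquad\ge\ 2|I|-(K-2)|F_N|.
\end{aligned}\tag{6}$$

**Theorem 8** *If $F_R\ne\emptyset$, inequality (6) is valid. It induces a facet if, in addition, every $H[S_i]$ is 3-edge-connected and $|(S_i:S_{i+1})|\ge2$ for $i=0,\dots,K-1$.*

**Proof:** Let $T$ be the path $S_0,S_1,\dots,S_K$. Its two leaves form one compulsory class, and $D=(S_0:S_K)_N$. The edges of $D$ have length $K$, so their contribution to (3) is
$$(K-2)\,z'(D)=(K-2)\big[z(D\setminus F)-z(F_N)+|F_N|\big].$$
Any other edge of $Q$ contributes
$$2x_e+(\ell_e-2)z_e=\ell_ex_e+(2-\ell_e)y_e,$$
where $\ell_e=j-i$ for $e\in(S_i:S_j)$. The right side of (3) is $2|I|+2\sum_{i\in O}x_{e_i}$. So (3) is (6).

Conditions (a) and (b) of Theorem 5 are assumed. Condition (c) holds because $\bar Q$ has a cycle through all its nodes. □

Theorem 11 of [5] assumes $|F_R|\ge2$, so it is contained in Theorem 8.

## 7 Conclusions

All the dimension and facet theorems of [5] have been proved under hypotheses no stronger than the original ones. In the variables $(x,z)$, the connectivity, p-connectivity and K-C facets are cases of one tree inequality. Its validity comes from counting disjoint cycles, and its facet property from exchanging one edge in a tree or in a short cycle. Theorem 5 also applies to trees other than stars and paths, and one required edge between the end blocks is enough for a K-C facet. The conditions given are sufficient, and we do not claim that they are necessary.

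## References

[1] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory B* 40 (1986), 40–62.

[2] J. F. Campbell, Á. Corberán, I. Plana, J. M. Sanchis and P. Segura. Polyhedral analysis and a new algorithm for the length constrained K-drones rural postman problem. *Computational Optimization and Applications* 83 (2022), 67–109.

[3] R. D. Carr and N. Simonetti. A new integer programming formulation of the graphical traveling salesman problem. arXiv:2006.04933, 2020.

[4] Á. Corberán, I. Plana, A. M. Rodríguez-Chía and J. M. Sanchis. A branch-and-cut algorithm for the maximum benefit Chinese postman problem. *Mathematical Programming* 141 (2013), 21–48.

[5] Á. Corberán, I. Plana, J. M. Sanchis and P. Segura. Polyhedral study of a new formulation for the Rural Postman Problem. Technical report, Universitat de València, July 2021.

[6] Á. Corberán, I. Plana, J. M. Sanchis and P. Segura. Theoretical and computational analysis of a new formulation for the Rural Postman Problem and the General Routing Problem. *Computers & Operations Research* 162 (2024), 106482.

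[7] Á. Corberán and J. M. Sanchis. A polyhedral approach to the rural postman problem. *European Journal of Operational Research* 79 (1994), 95–114.

[8] Á. Corberán and J. M. Sanchis. The general routing problem polyhedron: facets from the RPP and GTSP polyhedra. *European Journal of Operational Research* 108 (1998), 538–550.

[9] G. Cornuéjols, J. Fonlupt and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming* 33 (1985), 1–27.

[10] G. Ghiani and G. Laporte. A branch-and-cut algorithm for the Undirected Rural Postman Problem. *Mathematical Programming* 87 (2000), 467–481.

[11] C. S. Orloff. A fundamental problem in vehicle routing. *Networks* 4 (1974), 35–64.
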